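# Fitting Spheres and Semialgebraic Shapes in Fixed Dimension in Time Polynomial in log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract:** The median-sphere of $n$ points in $\mathbb R^d$ minimizes the sum of distances to the points. This objective is a nonconvex sum of $n$ square roots, and its known approximation schemes take time polynomial in $1/\varepsilon$, which is exponential in the number of correct digits. We show that, for fixed $d$, a $(1+\varepsilon)$-approximation can be computed, whenever one exists, in time polynomial in the input size and $\log(1/\varepsilon)$. The same holds for every semialgebraic family of shapes with a fixed number of parameters. Both results follow from a general theorem: in a fixed number of variables, any sum of nonnegative semialgebraic functions is everywhere within a factor $1+\varepsilon$ of one semialgebraic function, computable in time polynomial in the input size and $\log(1/\varepsilon)$. For least-squares spheres and integer input, we make the dependence on $n$ nearly linear. For integer points in the plane, we compare the cost of the median circle exactly with any given rational number, in polynomial time on a unit-cost real RAM with square roots.

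**Keywords:** sphere fitting; shape fitting; global optimization; sums of algebraic functions; rational approximation

## 1. Introduction

Metrology, computer vision and tracking all require a simple shape that explains a set of measured points. A standard measure of fit is the sum of distances from the points to the shape. For $P=\{p_1,\dots,p_n\}\subseteq\mathbb R^d$, positive weights $u_1,\dots,u_n$, and a sphere with center $x$ and radius $r\ge0$, this is

$$\mathrm{cost}_1(x,r)=\sum_{i=1}^n u_i\,\big|\,\|p_i-x\|-r\,\big|. \tag{1}$$

A minimizer is called a *median-sphere*.

Since (1) has only $d+1$ variables, one might expect real algebraic geometry to minimize it in polynomial time for fixed $d$. It does so when the sum is replaced by a maximum. The sum, however, contains $n$ different square roots. Naming them takes $n$ more variables, and eliminating them can raise the degree to $2^n$. Convex optimization does not apply either.

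In this paper we show that each further digit of the global optimum nevertheless has only polynomial cost, for spheres and for all other semialgebraic shapes with a fixed number of parameters.

### 1.1. Related Work

#### 1.1.1. Median-Sphere

For fixed $d$, Har-Peled [2] computes a $(1+\varepsilon)$-approximation for spheres and cylinders, under the sum of distances or of squared distances, in $O(n+\mathrm{poly}(\log n,1/\varepsilon))$ time. He doubts that an efficient exact algorithm exists, even for circles.

Epstein and Feldman [1] reduce the input to a coreset and then solve the problem on the coreset optimally. For this second step they enumerate $n^{O(d)}$ sign patterns and pass a system of $n$ polynomial equations to an algebraic solver for each pattern. They do not bound the cost of a call to the solver, and the general bounds for such systems are exponential in $n$. They also ask for an extension to other shapes. This step and this question are our starting point.

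In the plane, Brimberg, Juel and Schöbel [3] showed that it suffices to consider circles and lines through two input points. This leaves nonconvex problems in one variable.

#### 1.1.2. Sums of Algebraic Functions

The closest general result is that of Vigneron [4]. He optimizes a sum of $n$ nonnegative algebraic functions of constant description complexity, in fixed dimension, in time polynomial in $n/\varepsilon$. Exact reformulations as polynomial programs, such as [5], pay for the radicals in variables or in degree. We know of no earlier bound that is polynomial in both $n$ and $\log(1/\varepsilon)$, for general sums or for the median-sphere.

#### 1.1.3. Sums of Square Roots

Comparing a sum of Euclidean lengths with an integer is a long-standing problem [6], for which we know of no polynomial-time Turing algorithm. Tiwari [7] solved it in polynomial time with unit-cost arithmetic, by combining quadratic convergence with a separation bound. Section 4 carries this plan from evaluating a sum to minimizing one. It uses Wronskians, which Kayal and Saha [8] applied to sums of square roots of polynomials.

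#### 1.1.4. Rational and Polynomial Approximation

Our approximate step function is a variant of Newman's construction [9]. Splitting a spectrum by a rational sign function is a standard idea in numerical linear algebra; see [10]. Binyamini and Novikov [11] give analytic parametrizations of semialgebraic sets, with charts that depend on the set. We instead approximate all the functions in their original coordinates, so that the approximations can be added. The tree in Section 3.2 follows the fast multipole method [12].

### 1.2. Surrogate Definition

An *$\varepsilon$-surrogate* of a nonnegative function $F$ is a semialgebraic function $G$ with the same domain such that $F\le G\le(1+\varepsilon)F$ everywhere. Like a coreset, it approximates the cost of every candidate shape. A coreset reduces the number of terms, whereas a surrogate reduces the algebraic degree of their sum.

### 1.3. Our Main Contribution

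The dimension $d$ and the number $k$ of variables are fixed throughout, and the exponents of our polynomial bounds depend on them.

1. **General sums.** For any sum of nonnegative semialgebraic functions of $k$ variables, we compute an $\varepsilon$-surrogate in time polynomial in the input size and $\log(1/\varepsilon)$. In the same time we find a $(1+\varepsilon)$-approximate minimizer, if one exists (Theorems 3 and 4). The functions may be discontinuous or unbounded, and their degrees are part of the densely written input. The number of arithmetic operations does not depend on the magnitudes of the coefficients.
2. **All shapes.** The same bound follows for fitting any semialgebraic family of shapes with $k$ parameters, with any prescribed number of outliers (Corollary 1).
3. **Spheres.** For $L$-bit integer input and additive error $2^{-b}$, the median-sphere takes $n^{d+1}\,\mathrm{poly}(L,b,\log n)$ time, and the least-squares sphere takes $n\cdot\mathrm{poly}(L,b,\log n)$ time (Theorem 5).
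4. **The exact median circle.** For $d=2$ and integer input, polynomially many operations of a unit-cost real RAM with square roots compare the optimal cost exactly with a given rational number (Theorem 6). A polynomial-time Turing algorithm for this task would solve the problem of Section 1.1.3 (Proposition 1).

The improvement over [2,4] is exponential in the number of digits. For constant $\varepsilon$, the algorithm of [2] remains faster.

### 1.4. Overview

Section 2 presents and analyzes the general algorithm. Section 3 applies it to shape fitting and gives the faster algorithms for spheres. Section 4 treats the median circle exactly, and Section 5 lists open problems.

## 2. Methods

### 2.1. Sums of Semialgebraic Functions

#### 2.1.1. Notation

A *quantifier-free formula* is a Boolean combination of polynomial equations and inequalities. A *semialgebraic function* is given by such a formula for its graph. The *size* of a formula is its number of symbols, where polynomials are written densely with one symbol per coefficient. In particular, degrees are at most the size. A rational function is stored as a numerator and a denominator, and is *defined* where this denominator is nonzero. Logarithms are in base 2.

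We call an algorithm *efficient* if it has the following two properties.

- Its number of arithmetic operations and comparisons is polynomial in the size of the input and in $\log(1/\varepsilon)$, where $\varepsilon\in(0,1/2]$ is its error parameter, if it has one.
- On rational input it runs in polynomial time on a Turing machine.

#### 2.1.2. Problem Statement

We are given semialgebraic functions $f_1,\dots,f_n:X\to[0,\infty)$ on a common nonempty domain $X\subseteq\mathbb R^k$. Let $F=\sum_i f_i$.

**Definition 1.** A point $x\in X$ is a *$(1+\varepsilon)$-approximation* if $F(x)\le(1+\varepsilon)\inf_XF$.

Such a point exists unless the infimum is zero and is not attained. This exception occurs, for example, when a circle is fitted to three collinear points.

### 2.2. Tools from Real Algebraic Geometry

**Theorem 1** ([13,14]). *For a fixed total number of variables, each of the following can be done efficiently.*

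*(a) Convert a prenex first-order formula over the reals into an equivalent quantifier-free formula.*

*(b) List all sign vectors that a given set of polynomials takes on real points.*

*(c) Decide whether a quantifier-free formula has a solution, and if so return one.*

The point in (c) is represented by a specified real root of a univariate polynomial and by rational functions of this root. On rational input it can be rounded to any number of bits, in time polynomial in that number and the input length.

**Theorem 2** ([15], univariate case). *Let $E\subseteq[0,1]$ be defined by a constant number of real polynomial inequalities of degree at most $M$, and let $0<\lambda<1$. With $\mathrm{poly}(M)\log\log(3+1/\lambda)$ arithmetic operations and comparisons, one can compute $\mathrm{poly}(M)$ points such that each is within $\lambda$ of $E$, and each connected component of $E$ is within $\lambda$ of one of them.*

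### 2.3. Algorithms

A sum of $n$ rational functions has degree linear in $n$. We therefore replace each $f_i$ by rational functions. Its values are roots of polynomials, so we need approximate rational formulas for roots. These must remain accurate when roots collide and when other roots escape to infinity.

#### 2.3.1. Summing over Roots

Let $C(z)$ have degree $D$, leading coefficient $\ell\neq0$, and roots $z_1,\dots,z_D$, counted with multiplicity. Let $U$ and $V$ be polynomials of degree at most $e$. The Sylvester resultant with formal degrees $D$ and $e$ is

$$\mathrm{Res}_z(C,V+sU)=\ell^{\,e}\prod_{j=1}^D\big(V(z_j)+sU(z_j)\big)=R_0+R_1s+\cdots .$$

Hence, if no $V(z_j)$ vanishes,

$$R_0\ne0\qquad\text{and}\qquad\sum_{j=1}^D\frac{U(z_j)}{V(z_j)}=\frac{R_1}{R_0}. \tag{2}$$

If the coefficients of $C,U,V$ are polynomials in some parameters, then so are $R_0$ and $R_1$.

#### 2.3.2. Overview of Algorithm 1

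The input is a polynomial in $y$ whose coefficients depend on parameters $w$. Line 3 moves its roots into the unit disc. Line 4 builds an approximate comparison, and Line 5 ranks each root by comparing it with all the roots. Nearly equal roots receive nearly equal ranks. Line 6 averages the roots of rank $a$. The roots themselves are never computed, since both sums are formed symbolically by (2).

**Algorithm 1:** RootFormulas$(A,\eta)$

**Input:** A real polynomial $A(w,y)$ of degree at most $D$ in $y$, where $D\ge2$, and $\eta\in(0,1/2]$.
**Output:** A list of real rational functions of $w$.

1. Set $\beta:=\lceil\log(2^{11}D^5/\eta)\rceil$, $\theta:=2^{-\beta}$, $m:=12D^4\beta$, and $\kappa:=\theta/(8mD^2)$.
2. Perform Lines 3–7 for every choice of
   - $c\in\{2,4,\dots,2D+2\}$,
   - $\delta\in\{1,\kappa,\dots,\kappa^{D^2-1}\}$,
   - $\omega=(1+t\sqrt{-1})/(2D^2)$ with $t\in\{0,\dots,D^2-1\}$,
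   - $a\in\{1,\dots,2D-1\}$ and $\mu\in\{1,\dots,D\}$.
3. Set $C(z):=z^DA(w,c-1/z)$, and denote its roots by $z_1,\dots,z_D$.
4. Set $S:=\lceil\log(2D^2/\delta)\rceil$, $h(v):=\prod_{s=0}^S(1+2^sv)^m$, and $H(v):=\dfrac{h(v)}{h(v)+h(-v)}$.
5. Set $\mathrm{rank}(z):=2\sum_{l=1}^DH\big(\omega(z-z_l)\big)$.
6. Set $Z:=\dfrac1\mu\sum_{j=1}^D z_j\cdot\dfrac{\theta}{\theta+(\mathrm{rank}(z_j)-a)^2}$.
7. Add $\mathrm{Re}(c-1/Z)$ to the list.

#### 2.3.3. Overview of Algorithm 2

Algorithm 1 has additive error. To obtain relative error we introduce one scale variable $\tau$, which is eventually set to the largest term of the sum. We also do not know which formula in a list is accurate at a given point. Lines 2 and 3 divide the space into polynomially many parts, on each of which this is settled for all $n$ functions.

**Algorithm 2:** Surrogate$(f_1,\dots,f_n,\varepsilon)$

**Input:** Functions as in Section 2.1.2, and $\varepsilon\in(0,1/2]$.
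**Output:** A quantifier-free formula for the graph of a function $G$.

1. Set $\eta:=\varepsilon/(2n)$. Let $\mathcal G_i$ be the union of the lists RootFormulas$(A(x,\tau y),\eta)$, with $w=(x,\tau)$, over the polynomials $A(x,y)$ in the formula for $f_i$.
2. For every $i$ and $g\in\mathcal G_i$, compute a quantifier-free formula for
$$V_{i,g}:=\{(x,\tau):x\in X,\ \tau>0,\ g\text{ is defined at }(x,\tau),\ |\tau g(x,\tau)-f_i(x)|\le\eta\tau\}.$$
3. List the sign vectors $\sigma$ of all the polynomials in these formulas. Each $\sigma$ determines membership in every $V_{i,g}$.
4. Keep $\sigma$ if, for every $i$, it implies membership in some $V_{i,g}$. Let $g_i$ be the first such $g$, and write $R_\sigma:=\tau\sum_i(g_i+\eta)$ as one rational function.
5. Let $\tau(x):=\max_if_i(x)$. Define $G(x):=0$ if $\tau(x)=0$. Otherwise define $G(x):=R_\sigma(x,\tau(x))$, where $\sigma$ is the sign vector at $(x,\tau(x))$.
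6. Eliminate $\tau$ from this description and return the result.

### 2.4. Analysis

**Lemma 1.** *For a fixed number of parameters, Algorithm 1 is efficient and returns at most $4D^7$ rational functions. For every real $w$ with $A(w,\cdot)\not\equiv0$ and every root $y^*\in[0,1]$ of $A(w,\cdot)$, one of these functions is defined at $w$ and has a value within $\eta$ of $y^*$.*

**Proof of Lemma 1.**

**Size and running time:** The length of the list follows from Line 2. The numbers $m$ and $S$, and hence the degree and the coefficient lengths of $h$, are polynomial in $D$ and $\log(1/\eta)$. Each formula requires two applications of (2). Each application is a determinant of polynomial order whose entries are polynomials, of polynomial degree, in a fixed number of variables. Such a determinant can be computed efficiently by interpolation. The real part in Line 7 is obtained by multiplying the numerator and denominator by the conjugate of the denominator.

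**Accuracy:** Fix $w$ and $y^*$. We choose the five parameters in turn.

*Choice of $c$.* The $D+1$ open unit discs centered at the candidates for $c$ are disjoint, so one of them contains no root of $A(w,\cdot)$. For its center $c$, the polynomial $C$ has degree $D$ and leading coefficient $A(w,c)\ne0$. Its nonzero roots are $1/(c-y)$ for the roots $y$ of $A(w,\cdot)$. Thus $|z_j|\le1$ for all $j$. One root is $z^*=1/(c-y^*)\ge1/(4D)$.

*Choice of $\delta$.* There are $D^2$ disjoint intervals $(\kappa\delta,\delta)$ and fewer than $D^2$ pairs of roots. Choose $\delta$ so that every pair is either *close*, at distance at most $\kappa\delta$, or *far*, at distance at least $\delta$. Since $2\kappa<1$, closeness is an equivalence relation. We call its classes *clusters*.

*Choice of $\omega$.* For a complex number $u\neq0$, at most one candidate $t$ satisfies $|\mathrm{Re}\,u-t\,\mathrm{Im}\,u|<|u|/(3D^2)$. Indeed, two such values would give

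$$|\mathrm{Im}\,u|<\frac{2|u|}{3D^2}\qquad\text{and}\qquad|\mathrm{Re}\,u|<\frac{(2D^2-1)|u|}{3D^2},$$

whose sum is less than $|u|$. We may therefore choose $\omega$ so that the difference $u$ of every far pair satisfies

$$|\mathrm{Re}(\omega u)|\ge|u|/(6D^4). \tag{3}$$

Note that $1/(2D^2)\le|\omega|\le1/2$. The values of $\mathrm{Re}(\omega z_j)$ differ by at most $\kappa\delta/2$ within a cluster, and by at least $\delta/(6D^4)>\kappa\delta/2$ between clusters. They therefore order the clusters linearly.

*Comparing far roots.* Let $v=\omega u$ for a far pair, and suppose that $\mathrm{Re}\,v>0$. Then $|1-2^sv|\le|1+2^sv|$ for every $s$. Since $2^{-S}\le|v|\le1$, some $v'=2^sv$ with $0\le s\le S$ has $1/2\le|v'|\le1$. By (3), $\mathrm{Re}\,v'\ge1/(6D^4)$, so

$$\left|\frac{1-v'}{1+v'}\right|^2=1-\frac{4\,\mathrm{Re}\,v'}{|1+v'|^2}\le1-\frac1{6D^4}.$$

Consequently $|h(-v)/h(v)|\le e^{-m/(12D^4)}\le\theta$. Thus $H(v)$ is defined and is within $2\theta$ of $1$. Also, $H(-v)=1-H(v)$ is within $2\theta$ of $0$.

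*Comparing close roots.* Here $|v|\le\kappa\delta/2$. Since $2^S<4D^2/\delta$, we have $m\sum_s2^s|v|\le4mD^2\kappa=\theta/2$. Hence $|h(\pm v)-1|\le e^{\theta/2}-1\le\theta$. So $H(v)$ is defined and is within $\theta$ of $1/2$.

*Choice of $a$ and $\mu$.* It follows that $\mathrm{rank}(z_j)$ is defined and is within $4D\theta$ of the integer

$$2\cdot(\text{number of roots in earlier clusters})+(\text{size of the cluster of }z_j).$$

This integer lies in $\{1,\dots,2D-1\}$, and it increases by at least 2 from each cluster to the next. Let $a$ be its value on the cluster of $z^*$, and let $\mu$ be the size of that cluster.

Inside this cluster, $|\mathrm{rank}(z_j)-a|^2/\theta\le16D^2\theta\le1/2$. The multiplier of $z_j$ in Line 6 is then defined and is within $32D^2\theta$ of $1$. Outside the cluster, $|\mathrm{rank}(z_j)-a|\ge1$, so the multiplier is defined and has modulus at most $2\theta$. By (2), $Z$ is defined at $w$, and

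$$|Z-z^*|\le\kappa\delta+32D^3\theta\le33D^3\theta\le z^*/2 .$$

Therefore $Z\ne0$, and

$$|(c-1/Z)-y^*|=|1/Z-1/z^*|\le2(4D)^2\cdot33D^3\theta\le\eta.$$

Taking the real part does not increase the error. $\square$

**Theorem 3.** *For fixed $k$, Algorithm 2 is efficient and returns an $\varepsilon$-surrogate of $F=\sum_if_i$.*

**Proof of Theorem 3.**

**Size and running time:** Line 1 is efficient by Lemma 1. Each set $V_{i,g}$ is described with one quantified variable, for the value $f_i(x)$. Lines 2 and 3 are therefore efficient by Theorem 1, and there are polynomially many sign vectors.

The denominator of $R_\sigma$ is a product of $n$ polynomials of polynomial degree in $k+1$ variables. So $R_\sigma$ has polynomial size, and polynomial bit length on rational input.

If $\Gamma_i(x,y)$ describes the graph of $f_i$, then $\tau=\tau(x)$ is expressed by

$$\Big(\bigvee_i\Gamma_i(x,\tau)\Big)\ \wedge\ \forall y\,\Big(\bigvee_i\Gamma_i(x,y)\Rightarrow y\le\tau\Big).$$

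The graph of $G$ thus has a description of polynomial size with a fixed number of variables, and Line 6 is efficient.

**Accuracy:** Let $x\in X$ and $\tau=\tau(x)$. If $\tau=0$, then $F(x)=G(x)=0$. Suppose that $\tau>0$.

For each $i$, some polynomial $A$ in $\Gamma_i$ satisfies $A(x,f_i(x))=0$ and $A(x,\cdot)\not\equiv0$. Otherwise all the signs in $\Gamma_i(x,y)$ would be constant for $y$ near $f_i(x)$, and the graph would contain a vertical segment. Hence $f_i(x)/\tau\in[0,1]$ is a root of the nonzero polynomial $y\mapsto A(x,\tau y)$.

By Lemma 1, $(x,\tau)$ lies in some $V_{i,g}$ for every $i$, so its sign vector is kept. The chosen functions satisfy $f_i(x)\le\tau(g_i+\eta)\le f_i(x)+2\eta\tau$. Summing over $i$ and using $\tau\le F(x)$ gives $F(x)\le G(x)\le(1+\varepsilon)F(x)$. $\square$

**Theorem 4.** *For fixed $k$, there is an efficient algorithm that, given nonnegative semialgebraic functions on a common nonempty domain in $\mathbb R^k$, returns a $(1+\varepsilon)$-approximation for their sum or correctly reports that none exists.*

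**Proof of Theorem 4.** Compute an $(\varepsilon/3)$-surrogate $G$. Apply Theorem 1 to the set

$$Y=\{x\in X:\ G(x)\le(1+\varepsilon/3)\,G(x')\text{ for all }x'\in X\},$$

which is described with $2k+2$ variables. Every $x\in Y$ satisfies $F(x)\le(1+\varepsilon/3)^2\inf F\le(1+\varepsilon)\inf F$. The set $Y$ is nonempty if $\inf F>0$ or if $F$ has a zero. In the remaining case no approximation exists. $\square$

## 3. Results

### 3.1. Fitting Any Shape

A quantifier-free formula $\Psi(x,q)$, with $x\in\mathbb R^k$ and $q\in\mathbb R^d$, describes the family of nonempty shapes of the form $S_x=\{q:\Psi(x,q)\}$.

**Corollary 1.** *Fix $d$, $k$ and an integer $\gamma\ge1$. The input consists of $\Psi$, positively weighted points $p_1,\dots,p_n\in\mathbb R^d$, and an integer $0\le o<n$. Define the cost of $S_x$ as the sum of the $n-o$ smallest values of $u_i\,\mathrm{dist}(p_i,S_x)^\gamma$. A $(1+\varepsilon)$-approximation can be computed efficiently whenever one exists.*

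**Proof of Corollary 1.** The graph of $f_i(x)=u_i\,\mathrm{dist}(p_i,S_x)^\gamma$ and the sets $\{f_i\le f_j\}$ have first-order descriptions with a fixed number of variables. Eliminate the quantifiers, and list the sign vectors of the polynomials that describe these sets. Each sign vector determines the $o$ discarded indices, with ties broken by index. Redefining $f_i$ as zero wherever $i$ is discarded therefore gives a semialgebraic function of polynomial size. Now apply Theorem 4. $\square$

This covers spheres, ellipsoids, cylinders, cones, tori, and unions of a fixed number of them. Since $\Psi$ is part of the input, it also covers the alignment of points to a triangle mesh of any size under rigid motions.

Theorem 4 also applies to tracking a falling ball, the application in [1]. Suppose that $p_i$ is measured at time $t_i$, and that the center follows a piecewise quadratic path $c_x(t)$ with a fixed number of unknown bounce times. The terms $\big|\|p_i-c_x(t_i)\|-r\big|$ are semialgebraic in $(x,r)$, so the whole trajectory can be fitted globally.

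### 3.2. Faster Algorithms for Spheres

From now on the points are distinct, and their coordinates and weights are integers of at most $L$ bits. Let

$$r_i(x)=\|p_i-x\|,\qquad U=\sum_iu_i,\qquad\mathrm{cost}_2(x,r)=\Big(\sum_iu_i(r_i(x)-r)^2\Big)^{1/2}.$$

For $\alpha\in\{1,2\}$, let $c_\alpha(x)=\min_r\mathrm{cost}_\alpha(x,r)$ and $\mathrm{opt}_\alpha=\inf_x c_\alpha(x)$. The best radius is a weighted median or mean of the $r_i(x)$. As a function of $(r_1,\dots,r_n)$, the value $c_\alpha$ is $U$-Lipschitz in the maximum norm and is unchanged by a common shift.

Let $R\ge\max_i\|p_i\|$ be a positive integer of $O(L)$ bits. If $\|x\|\ge2R$ and $\nu=x/\|x\|$, then

$$0\le r_i(x)-\|x\|+\langle p_i,\nu\rangle\le R^2/\|x\|. \tag{4}$$

This follows from $s\le\sqrt{s^2+t^2}\le s+t^2/(2s)$, with $s=\|x\|-\langle p_i,\nu\rangle$ and $t\le R$.

**Theorem 5.** *Fix $d$, let $b\ge1$ be an integer, and let $B=L+b+\log n$. A Turing machine can compute a rational sphere with $\mathrm{cost}_\alpha\le\mathrm{opt}_\alpha+2^{-b}$ in time $n^{d+1}B^{O(1)}$ for $\alpha=1$, and in time $nB^{O(1)}$ for $\alpha=2$. If $P$ lies on no sphere and no hyperplane, then some $b=O(L+\log(1/\varepsilon))$ yields a $(1+\varepsilon)$-approximation.*

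**Proof of Theorem 5.** Let $\eta$ be a sufficiently small constant multiple of $2^{-b}/U$. Every error below is $O(U\eta)$. Let $R'=2^{O(B)}$ be a power of two that is at least $\max(2R,R^2/\eta)$. By (4), moving a center of norm greater than $R'$ radially to norm $R'$ changes $c_\alpha$ by at most $U\eta$. It thus suffices to search the cube $Q=[-R',R']^d$.

**Approximating one distance:** Build a tree $T_i$ of dyadic subcubes of $Q$. Split a cube with center $c$ and side $\ell$ whenever $\|c-p_i\|<4d\ell$ and $\ell>\eta/(5d)$. There are $O(B)$ levels and $O(1)$ splits per level, so $T_i$ has $O(B)$ nodes.

On each leaf we approximate $r_i$ within $\eta$ by a polynomial $g_i$. If $\|c-p_i\|<4d\ell$, then $r_i\le\eta$ on the leaf, and we take $g_i=0$. Otherwise choose an $O(B)$-bit rational $\lambda$ with $1\le\lambda/\|c-p_i\|\le17/16$. The quadratic polynomial $s=r_i^2/\lambda^2-1$ satisfies $|s|\le1/2$ on the leaf. Truncate the binomial series of $r_i=\lambda\sqrt{1+s}$ after $O(B)$ terms. Then round the coefficients of the resulting polynomial in $x$ to $O(B^2)$ binary places. All the $g_i$ now have a common denominator, so their weighted sums have bit length $B^{O(1)}$.

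**Least-squares sphere:** The union of the trees has $O(nB)$ nodes. At each node, store $\sum u_ig_i$ and $\sum u_ig_i^2$ over the indices $i$ for which that node is a leaf of $T_i$. Accumulate these sums from the root downward. At each leaf of the union this gives the polynomial

$$V=\sum_iu_ig_i^2-\frac1U\Big(\sum_iu_ig_i\Big)^2=\min_{r\in\mathbb R}\sum_iu_i(g_i-r)^2,$$

and $|\sqrt V-c_2|\le U\eta$ on that leaf. By Theorem 1, we can minimize $V$ over a leaf in time $B^{O(1)}$. Keep the best minimizer, comparing values up to error $\eta^2$. The total time is $nB^{O(1)}$.

**Median-sphere:** We have $c_1=\min_jF_j$, where $F_j=\sum_iu_i|r_i-r_j|$. Fix $j$. Let index $i$ *own* the hyperplanes that support the cubes of $T_i$ and, if $i\ne j$, the bisector of $p_i$ and $p_j$. Counted with multiplicity, there are $M=O(nB)$ hyperplanes. Their arrangement in $Q$ can be constructed and triangulated into $O(M^d)$ simplices in time $M^dB^{O(1)}$ [16,17].

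On each cell, the polynomials $g_i$ and the signs $s_i$ of $r_i-r_j$ are fixed. On its closure, $F_j$ is within $2U\eta$ of

$$\sum_is_iu_ig_i-\Big(\sum_is_iu_i\Big)g_j .$$

Visit the cells by depth-first search, maintaining the two sums. Crossing a facet changes only the terms that own its hyperplane. Each hyperplane contains $O(M^{d-1})$ facets, so there are $O(M^d)$ updates in total. Minimize the current polynomial on each simplex by Theorem 1, and keep the best minimizer up to error $\eta$. Over all $j$ this takes time $n^{d+1}B^{O(1)}$.

In both cases, round the chosen center to within $\eta$. Take as radius a weighted median or mean of nonnegative $\eta$-approximations to its distances $r_i$.

**Relative error:** If $P$ lies on no sphere or hyperplane, then $d+2$ of the rows $(\|p_i\|^2,p_i,1)$ form an invertible integer matrix. Its inverse has norm $2^{O(L)}$. The matrix maps the vector $(1,-2x,\|x\|^2-r^2)$, whose norm is $\Omega(1+\|x\|+r)$, to the values $r_i^2-r^2$. Since $r_i+r\le2^{O(L)}(1+\|x\|+r)$, some $|r_i-r|$ is at least $2^{-O(L)}$. Hence $\mathrm{opt}_\alpha\ge2^{-O(L)}$. $\square$

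## 4. Exact Solution: The Median Circle

In this section $d=2$ and $n\ge2$. A *real RAM* performs arithmetic operations, comparisons and square roots exactly, at unit cost. We admit lines as limits of circles, which does not change $\mathrm{opt}_1$.

The algebraic separation bounds for $\mathrm{opt}_1$ are doubly exponentially small. An exact algorithm based on them must therefore run in time polynomial in $\log\log(1/\varepsilon)$, even near degenerate critical points.

### 4.1. Reduction to One Variable

The following fact is from [3]. We include a short proof.

**Lemma 2.** *Some circle or line through two input points has cost $\mathrm{opt}_1$.*

**Proof of Lemma 2.** Suppose that $c_1$ attains its infimum at $x$, with radius $r_j(x)$, and that no other input point lies on this circle. Then $x$ is a local minimum of $\sum_{i\ne j}s_iu_i(r_i-r_j)$, where $s_i$ is the sign of $r_i(x)-r_j(x)$.

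If $x\notin P$, the Laplacian of this function at $x$ is $\sum_{i\neq j}s_iu_i(1/r_i-1/r_j)<0$. If $x\in P$, the function is locally a smooth function minus a positive multiple of the distance to $x$. Both cases exclude a local minimum.

If the infimum is not attained, a minimizing sequence of centers tends to infinity. By (4), $\mathrm{opt}_1$ is then the cost of a line, which we may take to pass through some $p_j$. As the line rotates about $p_j$, its cost is concave in the angle between consecutive encounters with other input points. The minimum occurs at such an encounter. $\square$

Double all coordinates, so that midpoints are integral. Fix two input points, say $p_1$ and $p_2$, and let $v$ be $p_2-p_1$ rotated by a right angle. The circles through both points have centers $(p_1+p_2)/2+tv$. The squared distance from this center to $p_i$ is an integer polynomial

$$q_i(t)=\|v\|^2(t-\zeta_i)(t-\bar\zeta_i).$$

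Its discriminant is an integer, so either $\zeta_i$ is rational or $|\mathrm{Im}\,\zeta_i|\ge2^{-O(L)}$.

Call $t$ a *breakpoint* if it is a real $\zeta_i$, or the zero of a nonconstant affine function $q_i-q_1$. The breakpoints are $O(n)$ rationals of $O(L)$ bits. On each interval that they determine, the cost has the form

$$\varphi(t)=\sum_ic_i\sqrt{q_i(t)},\qquad c_i\in\mathbb Z,\quad|c_i|\le U,\quad\sum_ic_i=0.$$

Let $t_{\max}\ge100$ be an $O(L)$-bit integer that exceeds 100 times the modulus of every $\zeta_i$ and every breakpoint. Cut $[-t_{\max},t_{\max}]$ at the breakpoints. Then bisect each interval until its length is at most $1/100$ of its distance from every nonreal $\zeta_i$. There are $O(L)$ levels of bisection. At each level, each $\zeta_i$ causes $O(1)$ bisections in each original interval. We obtain $\mathrm{poly}(n,L)$ intervals, each of length at least $2^{-O(L)}$.

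A *chart* $\chi$ is either an affine map from $[0,1]$ onto one of these intervals, or one of the two maps $z\mapsto\pm t_{\max}/z$. In every chart, $\Phi=\varphi\circ\chi$ extends analytically to the disc $|z|\le32$, where its modulus is at most $2^{O(L+\log n)}$. For an affine chart this holds because the image of the disc avoids the nonreal roots, while a real $\zeta_i$ contributes an affine function. For the other two charts,

$$\Phi(z)=\frac{t_{\max}\|v\|}{z}\sum_ic_i\sqrt{(1\mp\zeta_iz/t_{\max})(1\mp\bar\zeta_iz/t_{\max})}.$$

The singularity at $0$ is removable because $\sum_ic_i=0$, and the bound follows from the maximum principle. Here $\Phi(0)$ is the cost of the line through $p_1$ and $p_2$.

In every chart, power series arithmetic gives the first $M$ Taylor coefficients of $\Phi$ at any point of $[0,1]$ in $\mathrm{poly}(n,M)$ real RAM operations.

### 4.2. Fitting Method

Algorithm 3 maintains a short list of points that is within distance $\rho$ of every critical point in $[0,1]$. Each round squares $\rho$.

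**Algorithm 3:** Refine$(\Phi,K,b)$

**Input:** The cost $\Phi$ in a chart, and integers $K,b\ge1$.
**Output:** A point of $[0,1]$.

1. Set $\rho:=1/(6K)$ and $Z:=\{0,\rho,2\rho,\dots,1\}$.
2. Repeat Lines 3–5 a total of $b+\lceil\log(K+1)\rceil$ times.
3. Set $\lambda:=\rho^3$. For each $z\in Z$, let $T_z$ consist of the first $69K$ terms of the Taylor series of $\Phi'$ at $z$, and set
$$E_z:=\{y\in[0,1]:|y-z|\le\rho,\ |T_z(y)|\le\lambda^{23K}/4\}.$$
4. Apply Theorem 2 to every $E_z$ with accuracy $\lambda$. Move each returned point to its nearest point in $[0,1]$.
5. Let $Z$ be a maximal subset of these points with pairwise distances greater than $\lambda$. Set $\rho:=\rho^2$.
6. Return a point of $Z\cup\{0,1\}$ that minimizes $\Phi$.

### 4.3. Analysis

We first show that the square roots cannot cancel too well on a whole disc.

**Lemma 3.** *There is an integer $K=\mathrm{poly}(n,L)$ such that, in every chart, $|\Phi|\le2^K$ on $|z|\le32$, and either $\Phi$ is constant or $|\Phi'(z_0)|\ge2^{-K}$ for some complex $z_0$ with $|z_0|\le2$. The constant case can be recognized in polynomial time.*

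**Proof of Lemma 3.** The upper bound was shown above. In $2\varphi'=\sum_ic_iq_i'/\sqrt{q_i}$, merge the terms with equal $q_i$. The terms with real $\zeta_i$ are constant integer multiples of $\|v\|$, and we merge all of these into one. After deleting zero terms,

$$2\varphi'=y_1+\dots+y_M,\qquad y_i=a_i/\sqrt{q_i},\qquad M\le n.$$

Here $a_i$ and $q_i$ are integer polynomials of degrees at most 1 and 2, with $O(L+\log n)$-bit coefficients. For the constant term we use $q_i=\|v\|^2$.

Distinct quadratics $q_i$ have the same leading coefficient and hence have different roots. Under analytic continuation, each nonconstant $y_i$ is therefore unbounded near a point where all the other terms are bounded. So the $y_i$ are linearly independent, and $\Phi$ is constant exactly when $M=0$.

Suppose that $M\ge1$. We have $y_i^{(j)}=2^{-j}a_{ij}\,q_i^{-j-1/2}$, where

$$a_{i0}=a_i,\qquad a_{i,j+1}=2a_{ij}'q_i-(2j+1)a_{ij}q_i'.$$

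The Wronskian of the $y_i$ is consequently

$$\det\big(y_i^{(j)}\big)_{0\le j<M,\ 1\le i\le M}=2^{-M(M-1)/2}\,A(t)\prod_iq_i^{-M+1/2},$$

where $A$ is an integer polynomial of degree at most $2n^2$. It is nonzero because the $y_i$ are analytic and independent.

Among $2n^2+1$ equally spaced points of $(1/2,1)$, choose $z_1$ such that $t_1=\chi(z_1)$ is not a root of $A$. The rational number $t_1$ has $O(L+\log n)$ bits. At $t_1$ the Wronskian thus has modulus at least $2^{-\mathrm{poly}(n,L)}$, and its entries have modulus at most $2^{\mathrm{poly}(n,L)}$.

Replacing $y_1$ by $2\varphi'$ leaves the Wronskian unchanged. Expanding along that column gives $|\varphi^{(j)}(t_1)|\ge2^{-\mathrm{poly}(n,L)}$ for some $1\le j\le M$.

The image under $\chi$ of the disc $|z-z_1|\le1/4$ contains a disc of radius $2^{-O(L)}$ about $t_1$. By Cauchy's estimate, $|\varphi'|\ge2^{-\mathrm{poly}(n,L)}$ somewhere on the latter disc. Since $|\chi'|\ge2^{-O(L)}$ on the former, the lemma follows. $\square$

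**Lemma 4.** *For nonconstant $\Phi$ and $K$ as in Lemma 3, Algorithm 3 uses $\mathrm{poly}(n,K,b)$ real RAM operations and returns a point $z$ with $\Phi(z)\le\min_{[0,1]}\Phi+2^{-2^b}$.*

**Proof of Lemma 4.** Let $\psi=\Phi'$. By Cauchy's estimate, $|\psi|\le2^K$ on $|z|\le31$.

**Where $\psi$ is small:** Let $\xi_1,\dots,\xi_J$ be the zeros of $\psi$ in $|z-z_0|\le6$, with multiplicity, and let $g=\psi/\prod_j(z-\xi_j)$. The maximum principle on $|z-z_0|\le18$ gives $|g|\le2^K12^{-J}$ there. On the other hand, $|g(z_0)|\ge2^{-K}6^{-J}$. Hence $J\le2K$.

The function $\log(2^K/|g|)$ is nonnegative and harmonic on $|z-z_0|<6$. Its value at $z_0$ is at most $2K+J\log6\le7.2K$. By Harnack's inequality it is at most $22K$ on the disc $|z-z_0|\le3$, which contains $[0,1]$. Thus $|g|\ge2^{-21K}$ on $[0,1]$. For $y\in[0,1]$ and $0<\lambda\le1/2$, it follows that

$$|\psi(y)|<\lambda^{23K}\quad\Longrightarrow\quad|y-\xi_j|<\lambda\ \text{ for some }j. \tag{5}$$

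**One round:** The $j$-th Taylor coefficient of $\psi$ at $z\in[0,1]$ has modulus at most $2^{K-j}$. For $|y-z|\le\rho$ we therefore have

$$|\psi(y)-T_z(y)|\le2^{K+1}(\rho/2)^{69K}\le\lambda^{23K}/4.$$

So $E_z$ contains every zero of $\psi$ in $[0,1]$ that is within $\rho$ of $z$. Also, $|\psi|\le\lambda^{23K}/2$ on $E_z$. By (5), $E_z$ is covered by the $J\le2K$ discs of radius $\lambda$ about the $\xi_j$, and each of its components has length at most $4K\lambda$.

**Running time:** Every point from Line 4 is within $2\lambda$ of some $\xi_j$. Line 5 therefore retains at most $5J\le10K$ points. Also, $\log\log(1/\lambda)=O(b+\log K)$ in every round. The bound follows from Theorem 2.

**Accuracy:** Initially every zero of $\psi$ in $[0,1]$ is within $\rho$ of $Z$. If this holds before a round, then the zero lies in some $E_z$. Its distance from the new set $Z$ is at most $4K\lambda+2\lambda\le6K\rho^3\le\rho^2$, so the property is preserved.

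At the end, $\rho\le2^{-(K+1)2^b}$. The minimum of $\Phi$ occurs at an endpoint or at a zero of $\psi$. The error is thus at most $2^K\rho\le2^{-2^b}$. $\square$

**Theorem 6.** *Consider $n\ge2$ distinct points in the plane, with $L$-bit integer coordinates and positive $L$-bit integer weights. A real RAM can perform the following tasks.*

*(a) Find a circle or line of cost at most $\mathrm{opt}_1+2^{-2^b}$, in $\mathrm{poly}(n,L,b)$ operations.*

*(b) Decide whether $\mathrm{opt}_1$ is less than, equal to, or greater than a given $L$-bit rational $T$, and find two input points that lie on an exactly optimal circle or line, in $\mathrm{poly}(n,L)$ operations.*

**Proof of Theorem 6.** For every pair of points, run Algorithm 3 on each nonconstant chart, and evaluate each constant chart at an endpoint. This approximates the optimum of every pair within $2^{-2^b}$. Lemma 2 gives (a).

The optimum of the pair $p_1,p_2$ is the infimum of the set of $y$ for which there are $t,r_i,e_i$ with

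$$r_i,e_i\ge0,\qquad r_i^2=q_i(t),\qquad e_i^2=(r_i-r_1)^2,\qquad y=\sum_iu_ie_i.$$

Eliminating one block of $2n+1$ quantifiers produces integer polynomials in $y$ whose degrees and coefficient bit lengths are at most $2^{\mathrm{poly}(n,L)}$ [13, Chapter 14]. The infimum is a root of one of them that is not identically zero. We use only this bound and do not perform the elimination.

Multiply these polynomials, one for each pair, and a linear polynomial for $T$ (doubled along with the coordinates). By the root separation bound [13, Chapter 10], distinct roots of the product differ by at least $\delta=2^{-2^{b_0}}$, where $b_0=\mathrm{poly}(n,L)$. With $b=b_0+2$, our errors are less than $\delta/4$. They therefore determine all comparisons among $T$ and the optima of the pairs. This proves (b). $\square$

The next statement explains the use of the unit-cost model in (b).

**Proposition 1.** *Deciding whether $\sum_i\|w_i\|\le T$, for nonzero $w_1,\dots,w_n\in\mathbb Z^2$ and an integer $T$, reduces in polynomial Turing time to comparing $\mathrm{opt}_1$ with an integer for weighted points in the plane.*

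**Proof of Proposition 1.** Take the points $2w_i$, weighted by multiplicity. Add $(\pm1,0)$ and $(0,\pm1)$, each with weight $W=3\sum_i\|w_i\|_1$. The unit circle costs $2\sum_i\|w_i\|-n\le W$. We claim that it is optimal.

For a circle $(x,r)$, let $E$ be the sum of its distances to the four added points. The squared distances from $x$ to the two opposite pairs differ by $4|x_1|$ and $4|x_2|$. Hence $E\ge2\|x\|/(1+\|x\|)\ge\min(\|x\|,1)$.

If $\|x\|>1$, the circle costs at least $W$. Otherwise $\|x\|\le E$ and $|r-1|\le\|x\|+E/4$. Compared with the unit circle, the other points then save at most $n(\|x\|+|r-1|)\le3nE\le WE$, which proves the claim. So $\sum_i\|w_i\|\le T$ if and only if $\mathrm{opt}_1\le2T-n$. $\square$

## 5. Conclusions

In fixed dimension, a sum of nonnegative semialgebraic functions can have exponential algebraic degree, yet it is within an exponentially small relative error of a function of polynomial size. This gives algorithms polynomial in $\log(1/\varepsilon)$ for the median-sphere and for every semialgebraic shape with a fixed number of parameters. The exponents are large, and the algorithms have not been implemented.

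Two questions remain. The first is whether Theorem 6 extends to $d\ge3$, where our method would need a multivariate substitute for (5). The second is how far the factor $n^{d+1}$ in Theorem 5 can be reduced while keeping a polynomial dependence on the number of digits.
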